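\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Ds}{D^{\mathrm{sym}}}

\begin{document}

\title{The Depth of Mutual Knowledge in Dining Cryptographers-based Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper asks how often ``everyone knows'' must be iterated to reach common knowledge, in the worst case, after $n\geq 3$ agents with independent inputs have run $r$ rounds of the Dining Cryptographers protocol over a 2-connected key graph. It is proved that two iterations always suffice if and only if $r<n$. If $n$ grows and $r/n$ tends to a non-integer $c$, the answer is $n^{\lfloor c\rfloor+o(1)}$. If $r/n$ tends to infinity, it is $2^{(1+o(1))rH(1/n)}$, where $H$ is the binary entropy. For symmetric programs, the threshold moves to $r<2n-1$ (for $n\geq4$), and the exponent $\lfloor c\rfloor$ drops by one (for $c>1$). The proofs relate the question to multicoloured sum-free sets, and determine the polynomial growth rate of $n$-coloured sum-free sets in $\F^{\lfloor cn\rfloor}$ for non-integer $c$. As an application, two iterations are shown to suffice in Chaum's two-phase broadcast protocol for every $n\geq3$.
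\end{abstract}

\section{Introduction}

Statements about what agents know of each other's knowledge arise naturally in specifications of distributed protocols. The standard scale for such statements runs from ``everyone knows $\phi$'', through ``everyone knows that everyone knows $\phi$'', up to common knowledge of $\phi$. In a finite system, this hierarchy stabilizes at some level, which we call the \emph{depth} of the system. The depth depends on how the agents communicate. If they start with independent inputs and use only public broadcasts, it is at most two \cite{LMR}, whereas private messages can make it arbitrarily large.

A round of Chaum's Dining Cryptographers protocol \cite{chaum} has features of both kinds of communication. It publishes the exclusive-or of one bit from each agent, and hides the individual bits. Al-Bataineh and van der Meyden \cite{AM} showed that such rounds may be replaced by calls to a trusted third party without changing the truth of epistemic formulas, however deeply nested. Their result suggests a question about the protocols themselves: how many distinct levels of mutual knowledge can $r$ rounds create among $n$ agents?

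In this paper we show that, for agents with independent inputs and a 2-connected key graph, the greatest possible depth grows in steps. It is two for all $r<n$, regardless of the size of the inputs and of the number of ordinary broadcasts. With $1.01n$ rounds it is already $n^{1-o(1)}$, yet with $1.99n$ rounds it is still $O(n)$. In general it is $n^{\lfloor c\rfloor+o(1)}$ when $r/n$ tends to a non-integer $c$. Anonymity protocols are usually symmetric, in that all agents run the same code and communicate only through the rounds. We show that symmetry costs exactly one step. We also obtain the asymptotics of the logarithm of the depth whenever $r/n\to\infty$. For Chaum's three cryptographers, the greatest depth grows as $\theta^{r+o(r)}$, where $\theta=3/2^{2/3}\approx1.89$.

These results rest on a connection, in both directions, with the multicoloured sum-free sets studied in work on the cap set problem. For a fixed number of agents we can then apply a theorem of Lov\'asz and Sauermann \cite{LS}. The steps occur when the number of colours is proportional to the dimension, where their lower bound does not apply and their upper bound is not tight. For this range we give an explicit construction and a matching upper bound.

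We proceed as follows. Section~\ref{sec:logic} defines depth, and Section~\ref{sec:programs} describes the programs. Section~\ref{sec:linear} represents their effect by a linear equation. The exact thresholds for depth two are established in Section~\ref{sec:collapse}. Section~\ref{sec:sumfree} makes the connection with sum-free sets, and Section~\ref{sec:growth} derives the growth rates. Section~\ref{sec:twophase} treats the two-phase protocol. Related work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Epistemic Logic and Depth}\label{sec:logic}

Let $\Agt$ be a finite set of agents and $V$ a finite set of boolean variables. Formulas are built from $V$ using boolean connectives and operators $K_i$, for $i\in\Agt$. A Kripke structure has a set of worlds, a valuation of the variables at each world, and an equivalence relation $\sim_i$ for each agent. The formula $K_i\phi$ holds at $u$ if $\phi$ holds at all $v$ with $u\sim_i v$. All our structures are finite.

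Throughout, $G=\{1,\dots,n\}\subseteq\Agt$ is a group of $n\geq3$ agents, and $E\phi$ abbreviates $\bigwedge_{i\in G}K_i\phi$. Worlds $u,v$ are \emph{adjacent} if $u\sim_i v$ for some $i\in G$. Their \emph{distance} is the length of a shortest path of adjacent worlds joining them, and is infinite if there is none. Thus $E^k\phi$ holds at $u$ when $\phi$ holds at all worlds within distance $k$ of $u$. Common knowledge in $G$, written $C\phi$, holds when $E^k\phi$ holds for all $k$ \cite{FHMV}.

The \emph{depth} of a structure is the least $k$ such that $E^k\phi\Leftrightarrow E^{k+1}\phi$ is valid in it for all formulas $\phi$. Equivalently, it is the least $k$ such that all the formulas $E^k\phi\Leftrightarrow C\phi$ are valid.

\begin{lemma}\label{lem:depth}
If distinct worlds always differ on some variable in $V$, then the depth is the largest finite distance between two worlds.
\end{lemma}
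\begin{proof}
The largest finite distance is clearly an upper bound. If $u,v$ are at finite distance $d\geq1$, take a boolean formula $\phi$ that is false only at $v$. Then $E^{d-1}\phi$ holds at $u$ and $C\phi$ does not. \qed
\end{proof}

\section{Dining Cryptographers-based Programs}\label{sec:programs}

We use the programming language of \cite{AM}. A program is a finite sequence of steps, in which an agent may compute a bit from variables that it observes, toss a coin, send a bit privately to another agent, or broadcast a bit. Variables are written once and never forgotten. We assume \emph{independent inputs}: each agent has a nonempty set of possible assignments to its input variables, every combination of these occurs, and initially each agent observes only its own input. Running a program $P$ from this initial structure $M$ yields a structure $M[P]$, with one world for each choice of inputs and coins. Two worlds are related by $\sim_i$ if they agree on all variables that $i$ observes.

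In a Dining Cryptographers round $DC(\mu)$, each agent $i$ contributes a bit $i.\mu$ computed from its observations. A fresh random key is shared along each edge of a graph on $\Agt$. Each agent broadcasts the sum modulo 2 of its contribution and its keys. The sum of these announcements is the \emph{round result}, and equals the sum of the contributions. We assume that the key graph is 2-connected, as is Chaum's ring. The programs we consider have the form
\[
P=Q_1;DC(\mu_1);Q_2;\dots;DC(\mu_t);Q_{t+1},
\]
where the programs $Q_j$ and the expressions $\mu_j$ may read earlier round results, but not the keys and announcements internal to the rounds. We take $V$ to consist of the inputs, the round results, and the variables written by the $Q_j$.

Let $P^a$ be obtained from $P$ by letting a trusted third party, not in $\Agt$, collect the contributions to each round and broadcast their sum. Theorem~2 of \cite{AM} shows that $M[P]$ and $M[P^a]$ are bisimilar with respect to $V$ and $\Agt$.\footnote{The condition on the key graph is not stated in \cite{AM}, but its Lemma~4 needs it. What is required is that, given two vectors of contributions with the same sum and the same entry for $i$, the keys not held by $i$ can be changed so that the announcements agree. To do this, pair up the agents whose contributions differ, and flip the keys along a path avoiding $i$ for each pair.} Hence they validate the same formulas and have the same depth. From now on we work in $M[P^a]$, to which Lemma~\ref{lem:depth} applies.

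The \emph{cost} of $P$ is the number of rounds plus the number of bits sent privately in the $Q_j$. Broadcasts, coins and computation are free. We define $D(n,r)$ to be the supremum of the depth, for a group of size $n$, over all sets of agents, independent inputs and programs of cost at most $r$.

A program is \emph{symmetric} if $G=\Agt$, all agents have the same possible inputs and the same code for the $Q_j$ and $\mu_j$, and the $Q_j$ contain no communication. We write $\Ds(n,r)$ for the supremum over symmetric programs. All our lower bounds are attained with $G=\Agt$, by programs consisting of rounds alone. Thus the results also hold if private messages and agents outside $G$ are excluded.

\section{A Linear Representation of Programs}\label{sec:linear}

A \emph{parity system} of dimension $r$ consists of a target $z\in\F^r$ and, for each agent $i$, a finite nonempty set $L_i$ of \emph{states} and a map $f_i:L_i\to\F^r$. We call $f_i(\ell)$ the \emph{signature} of $\ell$. A \emph{solution} is a tuple $w\in\prod_i L_i$ with
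\[
\sum_{i\in\Agt}f_i(w_i)=z .
\]
For solutions $u,v$ we put $u\sim_i v$ if $u_i=v_i$, and define adjacency and distance as before. The system is \emph{symmetric} if $G=\Agt$ and all agents have the same state set $L$ and map $f$. In that case every reordering of a solution is a solution.

The \emph{transcript} of a world lists the round results and the bits broadcast in the $Q_j$. Adjacent worlds have the same transcript.

\begin{lemma}\label{lem:linear}
For a program of cost at most $r$, the worlds with a given transcript, with their relations $\sim_i$, are isomorphic to the solutions of a parity system of dimension $r$. Conversely, every such system arises in this way from a program consisting of $r$ rounds. Both directions preserve symmetry.
\end{lemma}
\begin{proof}
Fix a transcript $\tau$ that occurs. Consider a choice $\ell$ of agent $i$'s input, its coins, and the bits it receives privately. Together with $\tau$, this determines everything that $i$ observes, computes and sends. Let $L_i$ contain those $\ell$ for which the broadcasts of $i$ determined in this way agree with $\tau$.

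Use one coordinate for each round. In this coordinate, $f_i(\ell)$ is the contribution of $i$, and $z$ is the round result recorded in $\tau$. Use one more coordinate for each private transmission. Here the sender's signature is the bit sent, the receiver's is the bit received, and the other signatures and $z$ are zero. Pad with zero coordinates if necessary.

Each world with transcript $\tau$ gives a solution. Given a solution, run the program on its inputs and coins. By induction on the steps, each broadcast and round result is as recorded in $\tau$, and each private bit is as recorded in the receiver's state. So the correspondence is bijective. Since $i$ observes exactly $\tau$, its state, and functions of these, the correspondence respects $\sim_i$.

For the converse, encode $L_i$ as the set of inputs of $i$, let $i$ contribute the coordinates of its signature in turn, and take the transcript $z$. The claim about symmetry is immediate from both constructions. \qed
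\end{proof}

By Lemmas~\ref{lem:depth} and~\ref{lem:linear}, $D(n,r)$ is the supremum of the finite distances in parity systems of dimension $r$, and similarly for $\Ds(n,r)$. Taking two states per agent, with all signatures and the target zero, shows that $2\leq\Ds(n,r)\leq D(n,r)$.

\section{Collapse at the Second Level}\label{sec:collapse}

Our upper bounds all start from the same observation. If $u$ and $v$ are at distance at least three (possibly infinite), then no solution agrees with $u$ at one member of $G$ and with $v$ at another. We call such solutions \emph{far apart}. For vectors $x_i$ and a set $I$ of indices, write $x_I=\sum_{i\in I}x_i$.

\begin{theorem}\label{thm:threshold}
For $n\geq3$, we have $D(n,r)=2$ if and only if $r\leq n-1$.
\end{theorem}
\begin{proof}
\emph{Sufficiency:} Let $u,v$ be far apart in a system of dimension $n-1$. We show that their distance is infinite. Put $\delta_i=f_i(u_i)+f_i(v_i)$ for $i\in G$. If $\delta_I=0$ for a nonempty proper subset $I$ of $G$, then the tuple equal to $v$ on $I$ and to $u$ elsewhere is a solution adjacent to both. Hence any $n-1$ of the $\delta_i$ form a basis.

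Take any agent $j$ and state $\ell\in L_j$. Let $j'=j$ if $j\in G$, and let $j'=1$ otherwise. Write $f_j(\ell)+f_j(u_j)=\delta_I$ with $I\subseteq G\setminus\{j'\}$. The tuple equal to $\ell$ at $j$, to $v$ on $I$, and to $u$ elsewhere is a solution. If $j\notin G$, it agrees with $u$ at $j'$, so $I$ is empty. Thus agents outside $G$ have constant signatures, and consequently $\delta_G=0$. If $j\in G$, then $I$ is empty or equals $G\setminus\{j\}$, so $f_j(\ell)$ is $f_j(u_j)$ or $f_j(u_j)+\delta_j$.

For a solution $w$, let $I(w)=\{i\in G: f_i(w_i)\neq f_i(u_i)\}$. It follows that $\delta_{I(w)}=0$, so $I(w)$ is $\emptyset$ or $G$. Adjacent solutions therefore have the same value of $I(w)$. But $I(u)=\emptyset$ and $I(v)=G$.

\emph{Necessity:} Give agent 1 the states $0,1,2$, give agents $2,\dots,n-1$ the states $0,1$, and give agent $n$ the states
\[
(0,0),\quad(1,0),\quad(1,1),\quad(2,1).
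\]
Two parity equations express that agent 1's state equals the first component of agent $n$'s state. A further $n-2$ equations express that each remaining agent's state equals the second component. This system has dimension $n$. Its four solutions form a path, in the order displayed, with no other adjacencies. \qed
\end{proof}

Symmetry gives more ways of combining solutions. Let $w^1,\dots,w^m$, with $m\geq2$, be pairwise far apart in a symmetric system. Arrange their signatures in an array, with $x_{i,j}=f(w^j_i)$ in the \emph{cell} in row $i$ and column $j$. Call a list of $n$ signatures \emph{admissible} if its sum is $z$.

\begin{lemma}\label{lem:lines}
In this situation, the following hold.
\begin{enumerate}
\item No admissible list has two entries $x_{i,j}$ and $x_{i',j'}$ with $i\neq i'$ and $j\neq j'$.
\item If a list of $n$ cells has signatures summing to $z$, then the cells are distinct and lie in a single row or a single column.
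\item Let $m=2$, and write $x_i=x_{i,1}$ and $y_i=x_{i,2}$. If $x_I+y_J=0$ with $|I|+|J|$ even, then $I=J=\emptyset$ or $I=J=G$. In particular, the $2n$ signatures are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), choose states with the listed signatures, using $w^j_i$ and $w^{j'}_{i'}$ for the two entries. Order them so that these two are in positions $i$ and $i'$. The result is a solution adjacent to both $w^j$ and $w^{j'}$.

For (2), any two of the cells share a row or column by (1), so all lie in one row or column. Suppose two entries are the same cell, and let $(i,j)$ be a third entry. Replace the two by two copies of a cell outside row $i$ and column $j$. This preserves the sum and contradicts (1).

For (3), we may assume $|J|\leq|I|$. The list consisting of the $x_i$ with $i\notin I$, the $y_i$ with $i\in J$, and $|I|-|J|$ copies of $x_1$ is admissible. By (2) it has no repeated cell, so $|I|=|J|$. Since rows have only two cells, the list is a whole column. \qed
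\end{proof}

\begin{theorem}\label{thm:symthreshold}
For $n\geq4$, we have $\Ds(n,r)=2$ if and only if $r\leq 2n-2$.
\end{theorem}
\begin{proof}
\emph{Sufficiency:} Let $u,v$ be far apart in a symmetric system of dimension $2n-2$, with signatures $x_i$ and $y_i$. The pairs $(I,J)$ with $|I|+|J|$ even form a space of dimension $2n-1$. By Lemma~\ref{lem:lines}(3), the map $(I,J)\mapsto x_I+y_J$ on this space has a one-dimensional kernel, so it is onto. Applying this to $f(\ell)+x_1$, we can write any signature as $f(\ell)=x_I+y_J$ with $|I|+|J|$ odd. Exchanging $u$ and $v$ if necessary, assume $|J|<|I|$.

List $f(\ell)$, the $x_i$ with $i\notin I$, and the $y_i$ with $i\in J$. The sum is $z$, and the list is short of length $n$ by the even number $e=|I|-|J|-1$. If $0<e<n-1$, the list includes a cell, and we add $e$ copies of a cell in a different row and column. If $e=n-1$, then $e\geq4$, and we add two copies of $x_1$ and $e-2$ copies of $y_2$. Both cases contradict Lemma~\ref{lem:lines}(1). So $e=0$, and the list includes $n-1\geq3$ distinct cells, any two sharing a row or column. They lie in one column, and $f(\ell)$ is the remaining signature of that column.

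Thus every signature occurs in the array. By Lemma~\ref{lem:lines}(2), the signatures of any solution are a reordering of one of the two columns. The columns have no signature in common, so adjacent solutions use the same column. Hence $u$ and $v$ are at infinite distance.

\emph{Necessity:} Let $L$ consist of states $a_0,a_1,a_2,c_0,c_1,c_2,c_3$ and two further disjoint sets $B_0,B_1$ of size $n-2$. Put
\begin{align*}
W_0&=\{a_0,c_0\}\cup B_0, & W_1&=\{a_1,c_1\}\cup B_0,\\
W_2&=\{a_1,c_2\}\cup B_1, & W_3&=\{a_2,c_3\}\cup B_1.
\end{align*}
View subsets of $L$ as vectors over $\F$. The even subsets form a space of dimension $2n+2$. Its quotient by the span of $W_0+W_1$, $W_0+W_2$ and $W_0+W_3$ has dimension $2n-1$. Let $f(\ell)$ be the class of $\{\ell\}+\{a_0\}$ in this quotient, and let $z=\sum_{\ell\in W_0}f(\ell)$.

An $n$-tuple is a solution exactly when the set of states occurring in it an odd number of times is a sum of one or three of the $W_p$. A sum of three contains three of the $c_p$ and one of $B_0,B_1$, so it has more than $n$ elements. The solutions are therefore the orderings of the four sets $W_p$. Now $W_p$ meets $W_q$ only if $|p-q|\leq1$. Listing each set in the order displayed, with fixed orders on $B_0$ and $B_1$, gives a path whose ends are at distance three. \qed
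\end{proof}

\section{Depth and Sum-free Sets}\label{sec:sumfree}

An \emph{$n$-coloured sum-free set} of size $m$ in $\F^r$ is an array of vectors $x_{i,j}$, for $1\leq i\leq n$ and $1\leq j\leq m$, such that
\[
x_{1,j_1}+\dots+x_{n,j_n}=0\quad\text{if and only if}\quad j_1=\dots=j_n .
\]
Let $S(n,r)$ be the largest possible size. The vectors in each row are distinct, so $S(n,r)\leq2^r$. We first show that a long shortest path yields a large sum-free set.

\begin{lemma}\label{lem:pathtoset}
$D(n,r)<3S(n,r)$.
\end{lemma}
\begin{proof}
Every third solution on a shortest path of length $d$ gives $m=\lfloor d/3\rfloor+1$ solutions $w^1,\dots,w^m$ that are pairwise far apart. Put $x_{i,j}=f_i(w^j_i)$ for $i<n$, and
\[
x_{n,j}=z+f_n(w^j_n)+\sum_{i\notin G}f_i(w^j_i).
\]
Each column sums to zero. Suppose $\sum_i x_{i,j_i}=0$. Give each $i\in G$ its state in $w^{j_i}$, and give the other agents their states in $w^{j_n}$. This is a solution adjacent to every $w^{j_i}$, so the $j_i$ are equal. Thus $d<3m\leq3S(n,r)$. \qed
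\end{proof}

A sum-free set is itself a parity system, but no two of its solutions are connected. For a converse, we must link them without creating shortcuts and without much increasing the dimension. We take several copies of the set and change one copy at a time, so that a single checksum suffices to control every link. Logarithms are to base two.

\begin{lemma}\label{lem:settopath}
Let $2\leq m\leq S(n,s)$ and $t\geq1$, and put $r=ts+\lceil\log m\rceil$. Then $D(n,r)$ and $\Ds(n,r+n)$ are both at least $2m^t-2$.
\end{lemma}
\begin{proof}
Index the columns of a sum-free set $(x_{i,j})$ of size $m$ by $\Z_m$. For $a\in\Z_m^t$, let
\[
X_i(a)=(x_{i,a[1]},\dots,x_{i,a[t]})\in\F^{ts},
\]
and let $\sigma(a)$ be the binary encoding of $a[1]+\dots+a[t]\in\Z_m$. Enumerate $\Z_m^t$ as $a_1,\dots,a_T$, where $T=m^t$, so that consecutive words differ in exactly one place. (The reflected Gray code does this.)

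Take $\Agt=G$. Agents $1,\dots,n-1$ have state set $\Z_m^t$. The states of agent $n$ are the $2T-1$ pairs
\begin{equation}\label{eq:path}
(a_1,a_1),\ (a_2,a_1),\ (a_2,a_2),\ (a_3,a_2),\ \dots,\ (a_T,a_T).
\end{equation}
The target is zero, and the signatures are
\begin{align*}
f_1(a)&=(X_1(a),\ \sigma(a)),\\
f_i(b)&=(X_i(b),\ 0)\qquad\text{for }1<i<n,\\
f_n(a,b)&=(X_1(a)+X_1(b)+X_n(b),\ \sigma(a)).
\end{align*}
For each pair $(a,b)$ in (\ref{eq:path}), the tuple $(a,b,\dots,b,(a,b))$ is a solution.

We claim that there are no others. Let $(a',b_2,\dots,b_{n-1},(a,b))$ be a solution. At any place $p$ with $a[p]=b[p]$, the $p$-th block of the equation reads
\[
x_{1,a'[p]}+\sum_{1<i<n}x_{i,b_i[p]}+x_{n,b[p]}=0,
\]
so $a'[p]=b[p]=a[p]$. Thus $a'$ and $a$ differ in at most one place. The last block gives $\sigma(a')=\sigma(a)$, and hence $a'=a$. The terms $X_1(a')$ and $X_1(a)$ now cancel, leaving $X_1(b)+\sum_{1<i<n}X_i(b_i)+X_n(b)=0$. Block by block, this forces $b_i=b$ for all $i$, proving the claim.

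Two solutions are therefore adjacent exactly when their pairs agree in the first or in the second component. They form the path (\ref{eq:path}), whose ends are at distance $2T-2$.

For the symmetric version, let $L$ be the disjoint union of the $L_i$. Append the $i$-th unit vector of $\F^n$ to the signature of each state in $L_i$, and append the all-ones vector to the target. A solution uses each $L_i$ an odd number of times, hence exactly once. So the new solutions are the reorderings of the old ones. Adjacent new solutions are reorderings of equal or adjacent old solutions, and the old path is still present. Its ends remain at distance $2T-2$. \qed
\end{proof}

\section{The Growth of Depth}\label{sec:growth}

We now estimate $S(n,r)$ when $r$ is proportional to $n$. For the lower bound, we index the coordinates by the points of a box in $\Z^d$. A slightly larger box contains many translates of a given one, and Behrend's use of spheres \cite{behrend} prevents different translates from being mixed.

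\begin{lemma}\label{lem:box}
For every $\varepsilon>0$ and all sufficiently large $n$,
\[
S(n,\lfloor(1+\varepsilon)n\rfloor)\geq n^{1-\varepsilon}.
\]
\end{lemma}
\begin{proof}
Fix an integer $d>2/\varepsilon$ and a real $\eta>0$ with $(1+\eta)^d<1+\varepsilon$. Put $\lambda=\lceil n^{1/d}\rceil$ and $q=\lfloor\eta\lambda\rfloor$. The squared Euclidean norm takes at most $dq^2$ values on $\{0,\dots,q-1\}^d$, so it is constant on a subset $B$ with $|B|\geq q^{d-2}/d$. For large $n$ we have $|B|\geq n^{1-\varepsilon}$ and $(\lambda+q)^d\leq(1+\varepsilon)n$.

Use one coordinate for each point $p\in\{0,\dots,\lambda+q-1\}^d$, and write $e(p)$ for its unit vector over $\F$. Choose distinct points $o_1,\dots,o_{n-1}$ in $\{0,\dots,\lambda-1\}^d$. For $b\in B$, define
\[
x_{i,b}=e(o_i+b)\quad(i<n),\qquad x_{n,b}=\sum_{i<n}e(o_i+b).
\]
Each column sums to zero. Suppose $\sum_i x_{i,b_i}=0$. Then the $n-1$ unit vectors $e(o_i+b_i)$ sum to $x_{n,b_n}$, which has $n-1$ nonzero coordinates. So the points $o_i+b_i$ are a reordering of the points $o_i+b_n$. Adding these points in $\Z^d$ gives $\sum_{i<n}b_i=(n-1)b_n$. Since all the $b_i$ have the same norm,
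\[
\sum_{i<n}\|b_i-b_n\|^2=2(n-1)\|b_n\|^2-2\Big\langle\sum_{i<n}b_i,\,b_n\Big\rangle=0 .
\]
Hence all the $b_i$ are equal. \qed
\end{proof}

For the upper bound we use the degree count underlying the polynomial method of \cite{CLP,EG,tao}. Call a finite indexed family of vectors in $\F^r$ \emph{$k$-balanced} if every polynomial over $\F$ of degree at most $k$ sums to zero over it.

\begin{lemma}\label{lem:parity}
Let $U_1,\dots,U_p$ be $k$-balanced families, with $p(k+1)>r$. For every $y\in\F^r$, the number of ways to choose one member of each family, with sum $y$, is even.
\end{lemma}
\begin{proof}
Modulo 2, this number is the sum over all choices $(u_1,\dots,u_p)$ of
\[
\prod_{l=1}^r\big(1+y[l]+u_1[l]+\dots+u_p[l]\big).
\]
Each monomial in the expansion is a product $q_1(u_1)\cdots q_p(u_p)$ of total degree at most $r$, so some $q_i$ has degree at most $k$. The sum of the monomial over all choices is $\prod_i\sum_{u\in U_i}q_i(u)=0$. \qed
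\end{proof}

\begin{lemma}\label{lem:upper}
Let $k\geq0$, $N=\sum_{l\leq k}\binom rl$ and $h=\lfloor r/(k+1)\rfloor$. If $h\leq n-3$, then
\[
S(n,r)\leq\frac{nN}{n-h}\qquad\text{and}\qquad \Ds(n,r)<3\max\Big(1,\frac{N}{n-h}\Big).
\]
\end{lemma}
\begin{proof}
The functions on $\F^r$ given by polynomials of degree at most $k$ form a space of dimension $N$. Note also that $(h+1)(k+1)>r$.

\emph{Sum-free sets:} Let $(x_{i,j})$ be sum-free of size $m$. Let $R_i\subseteq\F^m$ be the space obtained by evaluating these polynomials along row $i$. Call the cell $(i,j)$ \emph{isolated} if $R_i$ contains the $j$-th unit vector. Each row has at most $N$ isolated cells. If $(i,j)$ is not isolated, some vector of $R_i^\perp$ has a 1 in position $j$. Its support is a $k$-balanced set $U_i$ of cells in row $i$ that contains $(i,j)$.

Suppose column $j$ has non-isolated cells in a set $I$ of $h+1$ rows. Consider the choices of one cell from each $U_i$, for $i\in I$, with sum $\sum_{i\notin I}x_{i,j}$. Since some row lies outside $I$, sum-freeness shows that there is exactly one, consisting of the cells $(i,j)$. This contradicts Lemma~\ref{lem:parity}. So each column has at least $n-h$ isolated cells, and $m(n-h)\leq nN$.

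\emph{Symmetric systems:} As in Lemma~\ref{lem:pathtoset}, it suffices to show that $m\leq N/(n-h)$ whenever $m\geq2$ solutions are pairwise far apart. Form their array of signatures. This time, evaluate the polynomials on all $nm$ cells at once, obtaining a space $R$ of dimension at most $N$. Let $R^j$ be the subspace of $R$ supported in column $j$. These subspaces have disjoint supports, so $\sum_j\dim R^j\leq N$. We show that $\dim R^j\geq n-h$ for each $j$.

Suppose not. The restriction of $R^\perp$ to column $j$ is the orthogonal complement of $R^j$ in $\F^n$, so it has dimension at least $h+1$. Hence there is a set $I$ of $h+1$ rows such that $R^\perp$ realizes every pattern of values on the cells $(i,j)$ with $i\in I$. In particular, for each $i\in I$ there is a $k$-balanced set $U_i$ of cells that contains $(i,j)$, but contains no other cell $(i',j)$ with $i'\in I$.

Consider a choice of one cell from each $U_i$ with sum $z+\sum_{i\notin I}x_{i,j}$. Together with the cells $(i,j)$ for $i\notin I$, of which there are at least two, it gives $n$ cells with sum $z$. By Lemma~\ref{lem:lines}(2), these are the $n$ distinct cells of column $j$. So the cell chosen from $U_i$ must be $(i,j)$. This choice does have the required sum, and its uniqueness contradicts Lemma~\ref{lem:parity}. \qed
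\end{proof}

Intuitively, in a general system each agent has its own supply of $N$ polynomials, whereas in a symmetric system the agents share one supply. This accounts for the factor $n$ between the two bounds. Combining the lemmas gives our main result.

\begin{theorem}\label{thm:steps}
Let $c>0$ be a real number that is not an integer, and let $k=\lfloor c\rfloor$. If $n\to\infty$ and $r/n\to c$, then $D(n,r)$ and $S(n,r)$ are both $O(n^k)$ and at least $n^{k-o(1)}$. If also $c>1$, then $\Ds(n,r)$ is $O(n^{k-1})$ and at least $n^{k-1-o(1)}$.
\end{theorem}
\begin{proof}
\emph{Upper bounds:} In Lemma~\ref{lem:upper} we have $N=O(n^k)$ and $h/n\to c/(k+1)<1$. Thus $n-h=\Omega(n)$, and the bounds follow from that lemma and Lemma~\ref{lem:pathtoset}.

\emph{Lower bounds:} Those with exponent zero are trivial, so let $k\geq1$. Take any $\varepsilon\in(0,1)$ with $k(1+\varepsilon)<c$. By Lemma~\ref{lem:box}, for large $n$ we may apply Lemma~\ref{lem:settopath} with $s=\lfloor(1+\varepsilon)n\rfloor$ and $m=\lceil n^{1-\varepsilon}\rceil$. Also for large $n$,
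\[
(k-1)s+\lceil\log m\rceil+n\ \leq\ ks+\lceil\log m\rceil\ \leq\ r .
\]
Taking $t=k$ gives $D(n,r)\geq n^{k(1-\varepsilon)}$. If $k\geq2$, taking $t=k-1$ gives $\Ds(n,r)\geq n^{(k-1)(1-\varepsilon)}$. Now let $\varepsilon$ tend to zero. The bound for $S(n,r)$ follows from Lemma~\ref{lem:pathtoset}. \qed
\end{proof}

Private messages alone cannot produce this growth. If a program of cost $r$ has no Dining Cryptographers rounds, some $i\in G$ takes part in at most $2r/n$ private transmissions, and so has at most $4^{r/n}$ signatures. Two solutions in which $i$ has the same signature are within distance two, since $i$'s state in one may be substituted into the other. Taking every third solution on a shortest path shows that the depth is less than $3\cdot4^{r/n}$, which is bounded when $r=O(n)$.

For longer programs we use the following result. Here $H(p)=-p\log p-(1-p)\log(1-p)$.

\begin{lemma}[Lov\'asz and Sauermann]\label{lem:LS}
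For all $n\geq3$ and $r$, we have $S(n,r)\leq2^{rH(1/n)}$. For fixed $n\geq3$, we have $S(n,r)\geq2^{rH(1/n)-O(\sqrt r)}$.
\end{lemma}
This is the case of modulus 2 in Theorems~1.2 and~1.3 of \cite{LS}. The constant there is $\min_{0<\gamma<1}(1+\gamma)\gamma^{-1/n}$, which is attained at $\gamma=1/(n-1)$ and equals $2^{H(1/n)}$.

\begin{theorem}\label{thm:long}
Along any sequence of pairs $(n,r)$ with $n\geq3$ and $r/n\to\infty$, both $\log D(n,r)$ and $\log\Ds(n,r)$ are $(1+o(1))\,rH(1/n)$.
\end{theorem}
\begin{proof}
Since $rH(1/n)\geq r/n\to\infty$, the upper bound follows from Lemmas~\ref{lem:pathtoset} and~\ref{lem:LS}. For the lower bound, suppose that $r/s\to\infty$ and $m=S(n,s)\geq2$. As $\lceil\log m\rceil\leq s$, Lemma~\ref{lem:settopath} with $t=\lfloor(r-n)/s\rfloor-1$ gives
\[
\log\Ds(n,r)\geq(1-o(1))\,\frac rs\,\log S(n,s).
\]
By passing to subsequences, we may assume that $n$ is constant or tends to infinity. In the first case, take $s=\lfloor\sqrt r\rfloor$ and use Lemma~\ref{lem:LS}. In the second, $H(1/n)=(1+o(1))(\log n)/n$. Taking $s=\lfloor(1+\varepsilon)n\rfloor$ and using Lemma~\ref{lem:box}, we obtain the lower bound $\big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\big)rH(1/n)$, for every $\varepsilon\in(0,1)$. \qed
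\end{proof}

\section{Common Knowledge in the Two-phase Protocol}\label{sec:twophase}

The case study of \cite{AM} is Chaum's slot reservation protocol, with $G=\Agt$. Each agent's input is an arbitrary message bit and a slot in $\{0,\dots,n\}$, where 0 means that it requests no slot. For $1\leq s\leq n$, an agent contributes 1 to round $s$ exactly if it requests slot $s$. It contributes its message to round $n+s$ if it requests $s$ and a local test succeeds, and contributes 0 otherwise. In the speculative implementation of \cite{AM}, the test is that round $s$ had result 1. The formula $\mathit{conflict}(s)$ says that at least two agents request $s$.

This protocol has $2n$ rounds, so it lies just beyond the threshold of Theorem~\ref{thm:symthreshold}. Nevertheless, its hierarchy collapses.

\begin{theorem}\label{thm:twophase}
Let $n\geq3$, and suppose that all agents use the same test. At the end of the protocol, the following are equivalent, for every formula $\phi$ and world $w$:
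\begin{enumerate}
\item $E^2\phi$ holds at $w$;
\item $C\phi$ holds at $w$;
\item $\phi$ holds at all worlds with the same round results as $w$.
\end{enumerate}
In the speculative implementation, these conditions hold for $\phi=\neg\mathit{conflict}(s)$ exactly when at most one of the first $n$ round results is 0.
\end{theorem}
\begin{proof}
Fix a transcript. Each nonzero signature has the form $e_s$ or $e_s+e_{n+s}$, where the $e_l$ are unit vectors, and these $2n$ vectors are linearly independent. If two solutions were far apart, then by Lemma~\ref{lem:lines}(3) their signatures would be $2n$ distinct vectors with sum $z+z=0$. This contradicts independence. So all worlds with the transcript are within distance two, which proves the equivalence.

A conflict requires two agents in addition to one for each slot with reservation result 1. It is therefore impossible if at least $n-1$ slots have result 1. If at most $n-2$ do, assign one agent to each such slot, with the corresponding transmission result as its message. Let two further agents request $s$ with equal messages, and let the rest request nothing. In the speculative implementation, this gives the same round results and a conflict on $s$. \qed
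\end{proof}

Examples in \cite{AM} show that an individual agent can sometimes deduce that a slot is free of conflict with the help of its own input. Theorem~\ref{thm:twophase} shows that no advantage of this kind survives two iterations of $E$: at that level, the agents know just what follows from the public round results.

\section{Related Work}\label{sec:related}

Our model and the abstraction that removes the keys are due to Al-Bataineh and van der Meyden \cite{AM}. They model check specifications of the two-phase protocol for three to five agents. They also observe that freedom from conflict is common knowledge when at most one reservation result is 0, which is one direction of the last claim of Theorem~\ref{thm:twophase}. They do not consider depth.

The closest earlier result on depth that we know is that of Lomuscio, van der Meyden and Ryan \cite{LMR}. They show that broadcast preserves a product structure on the agents' states, in which any two connected worlds are joined in two steps. In our setting, this is the case of cost zero. Theorem~\ref{thm:threshold} determines exactly how far that bound extends. Parikh and Krasucki \cite{PK} study the levels of knowledge attainable by messages and broadcasts. Ben-Zvi \cite{benzvi} gives a sharp finite level at which mutual knowledge of an event implies common knowledge in synchronous full-information systems, in terms of the elapsed time and the size of the group. These works do not treat a channel that publishes a sum of private bits.

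Alpern and Schneider \cite{AS} showed that anonymous public messages can create shared secrets, and rates of key generation over multiple access channels are studied in \cite{CN,TW}. That literature concerns the amount of secret information agreed on, rather than the finite levels below common knowledge.

Upper bounds for multicoloured sum-free sets derive from the work of Croot, Lev and Pach \cite{CLP}, Ellenberg and Gijswijt \cite{EG}, Tao \cite{tao} and Blasiak et al.\ \cite{BCC}. Matching constructions were given for three colours in \cite{FK,KSS}, and for any fixed number of colours in \cite{LS}. The constant in Theorem~\ref{thm:long} comes from this literature. When $r/n\to c$, the upper bound of \cite{LS} is $n^{c+o(1)}$, whereas Theorem~\ref{thm:steps} shows that the true exponent is $\lfloor c\rfloor$ for non-integer $c$. The first inequality of Lemma~\ref{lem:upper} is a fractional refinement of the slice rank count, of the kind formalized by Derksen's $G$-stable rank \cite{derksen}. We have given a direct proof that adapts to symmetric systems. The construction of \cite{LS} also uses Behrend's idea, together with random sampling. We are not aware of an earlier use of translates of a box, as in Lemma~\ref{lem:box}, to bring the dimension close to the number of colours.

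\section{Conclusion}\label{sec:concl}

For agents with independent inputs and a 2-connected key graph, we have found the exact number of Dining Cryptographers rounds needed to separate the second level of mutual knowledge from common knowledge. We have also found how the greatest depth grows when $r/n$ tends to a non-integer or to infinity. For model checking, the upper bounds limit the number of iterations needed to evaluate common knowledge, independently of the size of the agents' state spaces.

We have not determined the behaviour at the steps themselves. If $r/n$ tends to a positive integer $k$, monotonicity and Theorem~\ref{thm:steps} place $D(n,r)$ between $n^{k-1-o(1)}$ and $n^{k+o(1)}$, and it would be interesting to know the width of the transition. Our lower bounds also concern particular transcripts, which may be unlikely when the inputs are random. The depth attainable on typical transcripts remains open.

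\begin{thebibliography}{99}

\bibitem{AM} O.~I. Al-Bataineh and R.~van der Meyden. Abstraction for epistemic model checking of Dining Cryptographers-based protocols. arXiv preprint, October 2010.

\bibitem{AS} B.~Alpern and F.~B. Schneider. Key exchange using `keyless cryptography'. \emph{Information Processing Letters} 16, 1983.

\bibitem{behrend} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA} 32, 1946.

\bibitem{benzvi} I.~Ben-Zvi. Causality, knowledge and coordination in distributed systems. arXiv:1112.4428, 2011.

\bibitem{BCC} J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund, W.~F. Sawin and C.~Umans. On cap sets and the group-theoretic approach to matrix multiplication. \emph{Discrete Analysis}, 2017. arXiv:1605.06702.

\bibitem{chaum} D.~Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. \emph{Journal of Cryptology} 1, 1988.

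\bibitem{CLP} E.~Croot, V.~F. Lev and P.~P. Pach. Progression-free sets in $\Z_4^n$ are exponentially small. \emph{Annals of Mathematics} 185, 2017.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan. Secrecy generation for multiaccess channel models. \emph{IEEE Transactions on Information Theory} 59, 2013.

\bibitem{derksen} H.~Derksen. The $G$-stable rank for tensors. arXiv:2002.08435, 2020.

\bibitem{EG} J.~S. Ellenberg and D.~Gijswijt. On large subsets of $\mathbb{F}_q^n$ with no three-term arithmetic progression. \emph{Annals of Mathematics} 185, 2017.

\bibitem{FHMV} R.~Fagin, J.~Y. Halpern, Y.~Moses and M.~Y. Vardi. \emph{Reasoning about Knowledge}. MIT Press, 1995.

\bibitem{FK} H.~Fu and R.~Kleinberg. Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication. In \emph{APPROX/RANDOM}, 2014.

\bibitem{KSS} R.~Kleinberg, W.~Sawin and D.~E. Speyer. The growth rate of tri-colored sum-free sets. \emph{Discrete Analysis}, 2018. arXiv:1607.00047.

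\bibitem{LMR} A.~Lomuscio, R.~van der Meyden and M.~Ryan. Knowledge in multi-agent systems: initial configurations and broadcast. \emph{ACM Transactions on Computational Logic} 1, 2000. arXiv:cs/9909019.

\bibitem{LS} L.~M. Lov\'asz and L.~Sauermann. A lower bound for the $k$-multicolored sum-free problem in $\Z_m^n$. \emph{Proc. London Math. Soc.} 119, 2019. arXiv:1804.08837.

\bibitem{PK} R.~Parikh and P.~Krasucki. Levels of knowledge in distributed systems. \emph{S\=adhan\=a} 17, 1992.

\bibitem{tao} T.~Tao. A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, 2016.

\bibitem{TW} H.~Tyagi and S.~Watanabe. Secret key capacity for multipleaccess channel with public feedback. arXiv:1902.08970.

\end{thebibliography}

\end{document}
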